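\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\CD}{\operatorname{CD}}
\newcommand{\CDuT}{\operatorname{CDuT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title{High-Dimensional Chamfer Distance Under Translation\\ at the Cost of Nearest Neighbor Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
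For point sets $A,B\subset\R^d$ of sizes $m$ and $n$, the Chamfer distance under translation is $\CDuT(A,B)=\min_t\sum_{a\in A}\min_{b\in B}\norm{a+t-b}$. The known constant-factor approximations in high dimension take $\Omega(mn)$ time. We break this quadratic barrier. Our main theorem says that, after almost-linear preprocessing, the Chamfer distance at any given translation can be estimated within $1\pm\eps$ from the nearest neighbors of only $(m+n)^{o(1)}$ points. In Euclidean space this gives, for every $c>\sqrt2$, a $(c+\eps)$-approximation of $\CDuT$ in time $\tO\big(d(m+n^{1+1/(c^2-1)})n^{o(1)}\big)$. In every norm, the best ratio achievable for $\CDuT$ in strongly subquadratic time is within a factor $2$ of the best such ratio for bichromatic closest pair. If $B$ has doubling dimension $o(\log n)$, we obtain ratio $2+\eps$ in every norm and $1+\eps$ in $\ell_2$, in time almost linear in the number of points. We show that this factor $2$ is optimal unless $\mathrm{P}=\mathrm{NP}$, and that the bound $o(\log n)$ in the Euclidean result is optimal under SETH.
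\end{abstract}

\section{Introduction}

Let $A$ and $B$ be sets of $m$ and $n$ points in a normed space $(\R^d,\norm{\cdot})$. Write $\dist(x,B)=\min_{b\in B}\norm{x-b}$, and let
\[
\CD(A,B)=\sum_{a\in A}\dist(a,B),\qquad \CDuT(A,B)=\min_{t\in\R^d}\CD(A+t,B).
\]
The first quantity is the Chamfer distance. It has a near-linear time $(1+\eps)$-approximation even in high dimension \cite{BIJSW}. The second measures how well the pattern $A$ fits somewhere in $B$. Halevi, Zhang and Zhang \cite{HZZ} gave a $(2+\eps)$-approximation for it in $\tO((m+n)nd/\eps^3)$ time. All of their algorithms take $\Omega(mn)$ time, however large the permitted ratio. They suggested that translation-invariant comparison in high dimension might need a further relaxed objective in order to scale.

The product $mn$ has a natural source. A point of $A$ can be placed on any of the $n$ points of $B$, and each placement has a cost with $m$ terms. Sampling the terms uniformly does not work. A single point of $A$ can carry the entire cost, and it can be a different point for each placement.

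We show how to find the points that matter for a given translation without scanning $A$. Up to subpolynomial factors, evaluating a translation then costs as much as \emph{one} nearest neighbor query.

\subsection{Our Results}
In this summary $\eps>0$ is a constant and coordinates are polynomially bounded integers. The algorithms are randomized and succeed with high probability.
\begin{enumerate}[label=(\alph*)]
\item We preprocess $A,B\subset\ell_2^d$ in $\tO(d(m+n))\,2^{\cO(\sqrt{\log n})}$ time. Given a translation $t$, we then output in $\tO(d)\,2^{\cO(\sqrt{\log n})}$ time a weighted subset of $A$, of size $(m+n)^{o(1)}$, whose cost at $t$ is $(1\pm\eps)\CD(A+t,B)$. Other norms cost an extra factor of at most $\sqrt d$ (Theorem \ref{thm:coreset}).

\item In every norm, a $(2+\eps)c$-approximation of $\CDuT$ reduces to an almost-linear number of $c$-approximate nearest neighbor queries. In $\ell_p$ with $1\le p\le2$ the factor $2$ becomes $2^{1/p}$. For every $c>2^{1/p}$ this gives ratio $c+\eps$ in time
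\[
\big(m+n^{1+\frac1{c^p-1}}\big)^{1+o(1)}\poly(d),
\]
with linear dependence on $d$ for $p=2$ (Theorem \ref{thm:reduction} and Corollary \ref{cor:lp}). For example, the Euclidean ratio $2+\eps$ of \cite{HZZ} now takes about $d(m+n^{4/3})$ time. Every ratio above $\sqrt2$ takes strongly subquadratic time.

\item If $B$ has doubling dimension $o(\log n)$, we obtain ratio $2+\eps$ in every norm, and ratio $1+\eps$ in $\ell_2$, in $(m+n)^{1+o(1)}\poly(d)$ time (Theorem \ref{thm:doubling}). The approximation scheme of \cite{HZZ} takes $\cO(mn^2\eps^{-(d+1)})$ time.

\item In $\ell_2$ we obtain ratio $1+\eps$ in strongly subquadratic time if the points of $B$ are separated by a suitable constant times the \emph{average} error $\CDuT(A,B)/m$ (Theorem \ref{thm:separated}). The decision algorithm of \cite{HZZ} needs separation exceeding the \emph{total} error.

\item In every norm, $\CDuT$ and bichromatic closest pair have the same threshold for strongly subquadratic approximation, up to a factor $2$ (Theorem \ref{thm:equivalence}). For general norms, the factor $2$ in (b) and (c) is optimal unless $\mathrm P=\mathrm{NP}$. Under SETH, the scheme in (c) does not extend to doubling dimension $\cO(\log n)$.
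\end{enumerate}

\section{Related Work}
The closest work is \cite{HZZ}. We use its candidate translations $b-a$, which also appear in algorithms for matchings under translation \cite{CGKR,AKK}. To our knowledge, no strongly subquadratic constant-factor approximation of $\CDuT$ was known in high dimension. For a single fixed translation, Bakshi et al.\ \cite{BIJSW} compute a crude estimate of every term and then apply importance sampling; see \cite{FI,FW} for faster versions. We use their estimator. Our task is to sample according to the crude estimates without listing them.

Hashing followed by the fast Fourier transform (FFT) is a classical tool in point pattern matching. Cardoze and Schulman \cite{CS} used it for exact matching and for approximate Hausdorff matching in low dimension; see \cite{FJX} for recent work on exact matching with mismatches. Rounding noisy points to a grid makes this approach exponential in $d$. Our hash is the rounded Gaussian projection of Datar et al.\ \cite{DIIM}, reduced modulo a small integer. We recover a mismatch by isolating it in a random subset and summing indices, as is done for witnesses of matrix products \cite{Seidel}.

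Fekete and Meijer \cite{FM} showed that some input point is a $\sqrt2$-approximate Euclidean median. Lemma \ref{lem:anchor} is a sampling version of this fact for $\ell_p$. Approximating a center from a constant-size sample, as in Lemma \ref{lem:mean}, is a standard idea in clustering \cite{IKI,BHI}. Beretta et al.\ \cite{BCJW} relate Earth Mover's Distance without translation to closest pair. Bringmann et al.\ \cite{BSWW} study its fine-grained complexity under translation.

\section{Algorithms and Analyses}
Algorithm 1 is the data structure for evaluating translations. Algorithms 2, 3 and 4 apply it to different lists of candidates.

\subsection{Notation}
Points have integer coordinates in $[-\Delta,\Delta]$, and $n\ge2$. Let $\cT=\Z^d\cap[-2\Delta,2\Delta]^d$. We assume that the norm can be evaluated in $\cO(d)$ time and is scaled so that
\[
\norm{x}_2\le\norm{x}\le\gamma\norm{x}_2,\qquad \gamma\le\sqrt d .
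\]
For $\ell_p$ we can take $\gamma=d^{|1/2-1/p|}$. By John's theorem, every norm satisfies such a bound in suitable coordinates, and we assume that the input is given in them. A norm that is slower to evaluate multiplies our bounds by at most its evaluation time. As is customary for locality-sensitive hashing, real arithmetic, rounding, and sampling uniform or Gaussian variables have unit cost.

Let $t^*$ be an optimal translation, $\OPT=\CD(A+t^*,B)$, and $\mu=\OPT/m$. A \emph{$c$-approximation} is a translation $\hat t$ together with a value $V$ such that $\CD(A+\hat t,B)\le V\le c\,\OPT$. A \emph{$c$-ANN query} at $x$ returns some $b\in B$ with $\norm{x-b}\le c\dist(x,B)$.

The failure probability is $\delta$, and ``with high probability'' means $\delta=1/\poly(m+n)$. The notation $\tO$ hides powers of $\log(mnd\Delta/(\eps\delta))$. The notation $\cO^*$ also hides a factor $2^{\cO(\sqrt{\log n})}=n^{o(1)}$.

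\subsection{Algorithm 1: A Coreset for Any Translation in Subpolynomial Time}

\begin{theorem}[Translation coresets]\label{thm:coreset}
Let $\eps,\delta\in(0,1/2)$. We can preprocess $A$ and $B$ in time $\cO^*((m+n)(d+\gamma/\eps^2))$ so that the following holds. Given $t\in\cT$, we output in time $\cO^*(d+\gamma/\eps^2)$ a list of $\cO^*(\gamma/\eps^2)$ points $a_i\in A$ with weights $w_i\ge0$. For each fixed $t$, with probability at least $1-\delta$,
\[
(1-\eps)\CD(A+t,B)\le\sum_i w_i\dist(a_i+t,B)\le(1+\eps)\CD(A+t,B).
\]
\end{theorem}

We map $\R^d$ almost additively into a group of size about $n$, where one FFT treats all translations together. In $k$ dimensions, the carries caused by rounding cost a factor $2^{\cO(k)}$. The usual dimension reduction to $k=\Theta(\log n)$ is therefore too expensive. Projecting to fewer dimensions distorts nearest neighbor distances by about $n^{1/k}$, but importance sampling corrects this error with proportionally many samples. The two costs balance at $k\approx\sqrt{\log n}$.

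Let $k=\lceil\sqrt{\log_2n}\,\rceil$ and $q=2^{k+5}$, so that $q^k=n\,2^{\cO(\sqrt{\log n})}$. A \emph{hash at scale $r$} is the map
\[
h:\R^d\to\Z_q^k,\qquad h(x)=\lfloor qGx/r\rfloor\bmod q,
\]
where $G$ is a $k\times d$ matrix of independent standard Gaussians and rounding is coordinatewise. Let $E=\{-2,-1,0,1\}^k$. The points \emph{flagged} by $h$ at translation $t$ are
\[
F_h(t)=\{a\in A:\ h(a)+h(t)\notin h(B)+E\}.
\]
This set depends on $t$ only through $h(t)$.

\begin{lemma}[Flags separate near points from far points]\label{lem:flag}
Fix $a\in A$ and $t\in\R^d$, and let $h$ be a hash at scale $r$.
\begin{enumerate}
\item If $\norm{G(a+t-b)}_\infty\le r/q$ for some $b\in B$, then $a\notin F_h(t)$.
\item If $\norm{a+t-b}_2\ge r$ for all $b\in B$, then $\Pr[a\in F_h(t)]\ge1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $b$, and put
\[
y=qG(a+t-b)/r,\qquad z=\lfloor qGa/r\rfloor+\lfloor qGt/r\rfloor-\lfloor qGb/r\rfloor .
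\]
Then $z_i-y_i\in(-2,1)$ for each $i$. The point $a$ is unflagged exactly when $z\in E+q\Z^k$ for some $b$. If $\norm{y}_\infty\le1$, each $z_i$ is an integer in $(-3,2)$. This proves the first claim.

For the second, $z\in E+q\Z^k$ forces $y_i\in(-3,3)+q\Z$ for all $i$. The $y_i$ are independent centered Gaussians of standard deviation at least $q$. Let $\varphi$ be their density. Every superlevel set of $\varphi$ is an interval, and an interval of length $l$ contains at most $1+l/q$ points of $x+q\Z$. Integrating over the levels gives, for all $x$,
\[
\sum_{j\in\Z}\varphi(x+jq)\le\max\varphi+\frac1q\le\frac{1.4}{q}.
\]
Hence $\Pr[y_i\in(-3,3)+q\Z]\le8.4/q\le2^{-k-1}$. All $k$ of these events occur with probability at most $2^{-k^2-k}\le1/(2n)$. A union bound over $B$ finishes the proof.
\end{proof}

For each $r\in\{1,2,4,\dots\}$ with $r\le4\Delta\sqrt d$, draw $L=\lceil\log_2(4m/\delta)\rceil$ independent hashes at scale $r$. Call the whole family $H$, and write $r_h$ for the scale of $h$. Define the crude estimates and their total by
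\[
D_t(a)=\sum_{h\in H}r_h\,\mathbf 1[a\in F_h(t)],\qquad
Z_t=\sum_{a\in A}D_t(a)=\sum_{h\in H}r_h|F_h(t)|.
\]

\begin{lemma}[Distortion of the crude estimates]\label{lem:crude}
Let $\sigma=\sqrt{2\ln(8mk|H|/\delta)}$ and fix $t\in\cT$. With probability at least $1-\delta/2$, every $a\in A$ satisfies
\[
\frac1{2\gamma}\dist(a+t,B)\le D_t(a)\le2Lq\sigma\dist(a+t,B).
\]
\end{lemma}
\begin{proof}
Fix $a$. Let $b$ be a Euclidean nearest neighbor of $a+t$, and let $\xi=\norm{a+t-b}_2$. Then $\xi\le\dist(a+t,B)\le\gamma\xi$. If $\xi=0$, no hash flags $a$ and the claim holds. Otherwise $1\le\xi\le4\Delta\sqrt d$, because the coordinates are integers.

There is a scale $r\in(\xi/2,\xi]$. By Lemma \ref{lem:flag}(2), some hash at that scale flags $a$, except with probability $2^{-L}\le\delta/(4m)$. In that case $D_t(a)\ge\xi/2$.

Except with probability $2k|H|e^{-\sigma^2/2}=\delta/(4m)$, all the matrices satisfy $\norm{G(a+t-b)}_\infty\le\sigma\xi$. By Lemma \ref{lem:flag}(1), only scales $r<q\sigma\xi$ can then flag $a$. Summing this geometric series gives $D_t(a)\le2Lq\sigma\xi$. Finally, take a union bound over $A$.
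\end{proof}

\begin{lemma}[Sampling without scanning $A$]\label{lem:sample}
Fix $H$ and an integer $s\ge1$. After $\cO^*((m+n)(d+s))$ preprocessing, we can do the following for a given $t$ in time $\tO(d+s)$. We compute $Z_t$ and, if $Z_t>0$, we output $s$ points of $A$ together with their values $D_t$. For each fixed $t$, the output can be coupled with $s$ independent draws from $D_t/Z_t$ so that the two agree with probability at least $1-e^{-s/4}$.
\end{lemma}
\begin{proof}
Give the points of $A$ distinct labels $\iota(a)\in\{1,\dots,m\}$. For each $h\in H$, store all values $h(a)$. Also store the indicator array $U_h$ of the complement of $h(B)+E$ in $\Z_q^k$. This takes $\cO((m+n)kd+kn4^k+q^k)$ time per hash.

For a subset $S\subseteq A$, define two tables indexed by $z\in\Z_q^k$:
\[
C_{h,S}[z]=\sum_{a\in S}U_h[h(a)+z],\qquad
I_{h,S}[z]=\sum_{a\in S}\iota(a)\,U_h[h(a)+z].
\]
Each table is the cross-correlation of $U_h$ with a weighted histogram of the values $h(a)$, $a\in S$. The FFT over $\Z_q^k$ computes it in $\cO(mk+q^k\log q^k)=\cO^*(m+n)$ time. By definition, $C_{h,S}[h(t)]=|S\cap F_h(t)|$. When this count is $1$, the entry $I_{h,S}[h(t)]$ is the label of the unique point in the intersection.

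For $1\le j\le\lceil\log_2m\rceil+1$ and $1\le\tau\le16s$, let $S_{j,\tau}$ contain each point of $A$ with probability $2^{-j}$, with all choices independent. For every $h$, build the tables for $S=A$ and for all the sets $S_{j,\tau}$. This is within the stated preprocessing time.

Given $t$, compute all values $h(t)$. The tables for $S=A$ give every $|F_h(t)|$, and hence $Z_t$. To draw one sample, choose $h$ with probability $r_h|F_h(t)|/Z_t$. Put $f=|F_h(t)|$ and $j=\lceil\log_2f\rceil+1$. A \emph{trial} takes the first index $\tau$ not yet used during this query, and succeeds if $C_{h,S_{j,\tau}}[h(t)]=1$. Repeat trials with the same $h$ until one succeeds, and output the point it isolates. Its value $D_t$ takes $|H|$ lookups in the arrays $U_h$. If the $16s$ indices run out, stop and report failure. The query time is $\tO(d+s)$.

To analyze the output, imagine an unlimited supply of indices $\tau$. Each trial uses a fresh random set. Since $1/(4f)\le2^{-j}\le1/(2f)$, it succeeds, conditioned on the past, with probability
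\[
f2^{-j}(1-2^{-j})^{f-1}\ge\frac14\cdot\frac12 .
\]
By symmetry, the point isolated by a successful trial is uniform in $F_h(t)$. So the samples are independent, and each equals $a$ with probability $\sum_hr_h\mathbf 1[a\in F_h(t)]/Z_t=D_t(a)/Z_t$.

The real procedure differs from this one only if $16s$ trials give fewer than $s$ successes. The number of successes stochastically dominates a binomial variable of mean $2s$. By the Chernoff bound, the probability of a difference is at most $e^{-s/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coreset}]
Let $K=4\gamma Lq\sigma=\cO^*(\gamma)$, and apply Lemma \ref{lem:sample} with $s=\lceil3K\eps^{-2}\ln(8/\delta)\rceil$. If $Z_t=0$, return the empty list. Otherwise return the samples $a_1,\dots,a_s$ with weights $w_i=Z_t/(sD_t(a_i))$.

Condition on a family $H$ satisfying the conclusion of Lemma \ref{lem:crude}. Then $D_t(a)=0$ exactly when $\dist(a+t,B)=0$, which settles the case $Z_t=0$. Otherwise, for $a$ drawn from $D_t/Z_t$, the variable $Y=Z_t\dist(a+t,B)/D_t(a)$ satisfies
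\[
\mathbb E[Y]=\CD(A+t,B),\qquad 0\le Y\le2\gamma Z_t\le K\,\CD(A+t,B).
\]
By the Chernoff bound, the mean of $s$ independent copies of $Y$ has relative error above $\eps$ with probability at most $2e^{-\eps^2s/(3K)}\le\delta/4$. The coupling in Lemma \ref{lem:sample} fails with probability at most $e^{-s/4}\le\delta/4$. Together with Lemma \ref{lem:crude}, the failure probability is at most $\delta$.
\end{proof}

\begin{remark}
The $s$ uniform numbers used to choose hashes can be drawn during preprocessing, which makes queries deterministic. Replacing $\delta$ by $\delta/|\cT|$ then gives the guarantee for all $t\in\cT$ at once, at the cost of a factor $\poly(d,\log\Delta)$. The translations may then be chosen adaptively, as in a local search.
\end{remark}

\subsection{Preliminaries for the Approximation Algorithms}

Each remaining algorithm builds a list of translations and passes it to the following lemma.

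\begin{lemma}[Selecting a candidate]\label{lem:select}
Given $T\subseteq\cT$ and $\eps\in(0,1/2)$, we can find $\hat t\in T$ and $V$ such that, with high probability,
\[
\CD(A+\hat t,B)\le V\le c(1+\eps)\min_{t\in T}\CD(A+t,B).
\]
Up to powers of $\log|T|$, this takes $\cO^*(\gamma d(m+n+|T|)/\eps^2)$ time and one batch of $\cO^*(\gamma|T|/\eps^2)$ $c$-ANN queries.
\end{lemma}
\begin{proof}
Apply Theorem \ref{thm:coreset} with error $\eps/4$ and failure probability $\delta/|T|$. For each $t\in T$, obtain its coreset and a $c$-ANN answer $b_i$ for each point $a_i+t$. Put $V_t=(1-\eps/4)^{-1}\sum_iw_i\norm{a_i+t-b_i}$. With probability at least $1-\delta$, every $t\in T$ satisfies $\CD(A+t,B)\le V_t\le c(1+\eps)\CD(A+t,B)$. Return the smallest $V_t$ and its translation.
\end{proof}

For the analysis, let $b_a$ be a nearest neighbor of $a+t^*$, and put $x_a=b_a-a$. Then
\begin{equation}\label{eq:median}
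\sum_{a\in A}\norm{x_a-t^*}=\OPT,\qquad \CD(A+y,B)\le\sum_{a\in A}\norm{x_a-y}\quad\text{for all }y\in\R^d.
\end{equation}
Define $\alpha=2^{1/p}$ if the norm is $\ell_p$ with $1\le p\le2$, and $\alpha=2$ otherwise.

\begin{lemma}[Approximation factor of one difference]\label{lem:anchor}
For $\eps\in(0,1)$, at least $\eps^2m/4$ points $a\in A$ satisfy $\CD(A+x_a,B)\le\alpha(1+\eps)^2\OPT$.
\end{lemma}
\begin{proof}[Proof sketch]
The case $\alpha=2$ is from \cite{HZZ}. In $\ell_p$, we weight the points so that the sum of distances is controlled by a sum of $p$-th powers. These powers are squared distances in a Hilbert space. The full proof is in Appendix \ref{app:anchor}.
\end{proof}

\begin{lemma}[Approximation factor of an average of differences]\label{lem:mean}
Let the norm be $\ell_2$, let $\OPT>0$ and $\eps\in(0,1/2)$, and put $\kappa=\lceil1/\eps\rceil$. Call $(a_1,\dots,a_\kappa)\in A^\kappa$ \emph{good} if
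\[
\max_i\norm{x_{a_i}-x_{a_1}}\le8\sqrt\kappa\,\mu
\qquad\text{and}\qquad
\CD\Big(A+\frac1\kappa\sum_{i}x_{a_i},B\Big)\le(1+4\eps)\OPT .
\]
A uniformly random tuple is good with probability at least $\frac12(\eps/2)^\kappa$.
\end{lemma}
\begin{proof}[Proof sketch]
A smoothed geometric median of the $x_a$ is their mean under a distribution whose probabilities are at most $2/(\eps m)$. An average of $\kappa$ samples from this distribution estimates that mean well enough. The full proof is in Appendix \ref{app:mean}.
\end{proof}

We use two known nearest neighbor structures.

\begin{lemma}[\cite{AR}; see \cite{ALRW} for $\ell_p$]\label{lem:lsh}
Fix $p\in[1,2]$, $c>1$ and $\eps>0$. A batch of $M$ $(c+\eps)$-ANN queries in $\ell_p$, with integer coordinates of size $\cO(\Delta)$, can be answered with high probability in time $\tO\big((n+M)\,n^{1/(2c^p-1)+o(1)}\poly(d)\big)$. For $p=2$ the factor $\poly(d)$ is $d$.
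\end{lemma}
The cited structures work for one fixed radius. The form above follows by building logarithmically many copies at each radius $(1+\eps/c)^i$ and using a dictionary for distance zero.

The \emph{doubling dimension} of $B$ is the least $\lambda\ge1$ such that every subset of $B$ is a union of at most $2^\lambda$ sets of at most half its diameter.

\begin{lemma}[Navigating nets \cite{KL}]\label{lem:nets}
Let $\eps\in(0,1/2)$. A subset of $B$ can be maintained under insertions, deletions and $(1+\eps)$-ANN queries in time $\tO(d\,\eps^{-\cO(\lambda)})$ per operation.
\end{lemma}

\subsection{Algorithm 2: Constant-Factor Approximation in Subquadratic Time}

\begin{tcolorbox}[title=\textsc{SubquadraticChamferUnderTranslation}]
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Draw a list $Q$ of $\lceil4\eps^{-2}\ln(1/\delta)\rceil$ independent uniform points of $A$.
\item Form $T=\{b-a: a\in Q,\ b\in B\}$.
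\item Build the structure of Algorithm 1 and extract a coreset for each $t\in T$.
\item Evaluate the coresets by ANN queries and return the best translation, as in Lemma \ref{lem:select}.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}[Reduction to nearest neighbor search]\label{thm:reduction}
For every norm, $c\ge1$ and $\eps\in(0,1/2)$, an $\alpha c(1+\eps)$-approximation of $\CDuT(A,B)$ can be computed with high probability using $\cO^*(\gamma d(m+n)/\eps^4)$ time and one batch of $\cO^*(\gamma n/\eps^4)$ $c$-ANN queries on $B$.
\end{theorem}
\begin{proof}
With probability at least $1-(1-\eps^2/4)^{|Q|}\ge1-\delta$, the list $Q$ contains a point $a$ as in Lemma \ref{lem:anchor}. Then $x_a\in T$. Lemma \ref{lem:select} gives ratio $\alpha c(1+\eps)^3$ within the stated bounds, because $|T|=\tO(n/\eps^2)$. Rescale $\eps$.
\end{proof}

\begin{corollary}[Running time in $\ell_p$]\label{cor:lp}
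Fix $p\in[1,2]$, $c>2^{1/p}$ and $\eps>0$. A $(c+\eps)$-approximation of $\CDuT$ in $\ell_p$ can be computed with high probability in time
\[
\tO\Big(\big(m+n^{1+\frac1{c^p-1}}\big)\,n^{o(1)}\poly(d)\Big).
\]
For $p=2$ the factor $\poly(d)$ is $d$.
\end{corollary}
\begin{proof}
Answer the queries by Lemma \ref{lem:lsh} with parameter $c'=c/2^{1/p}>1$, and choose the accuracy parameters small enough. The exponent follows from $2(c')^p-1=c^p-1$.
\end{proof}

In particular, for every $\eta>0$, Euclidean $\CDuT$ has an $\cO(1+\eta^{-1/2})$-approximation in $\tO(d(m+n)^{1+\eta})$ time.

\subsection{Algorithm 3: Almost-Linear Time for Low Doubling Dimension}

The next result places no restriction on $A$ or on the ambient dimension.

\begin{theorem}[Low doubling dimension]\label{thm:doubling}
Fix $\eps\in(0,1/2)$, and let $B$ have doubling dimension $\lambda$. In time $\cO^*(\gamma d(m+2^{\cO(\lambda)}n))$ we can compute, with high probability,
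\begin{enumerate}
\item a $(2+\eps)$-approximation of $\CDuT(A,B)$ in any norm;
\item a $(1+\eps)$-approximation of $\CDuT(A,B)$ in $\ell_2$.
\end{enumerate}
The hidden constants depend on $\eps$.
\end{theorem}
\begin{proof}
The first claim follows from Theorem \ref{thm:reduction} and Lemma \ref{lem:nets}. For the second, we build a list $T$ that contains a nearly optimal translation.

Start with the translations $b-a$ for one fixed $a$ and all $b\in B$. If $\OPT=0$, one of them is optimal. Suppose that $\OPT>0$. Then two of the integer vectors $x_a$ differ, so $\OPT\ge1$ by \eqref{eq:median}. Since $t=0$ is feasible, $1/m\le\mu\le2\Delta\sqrt d$.

Sample $\lceil2(2/\eps)^\kappa\ln(1/\delta)\rceil$ uniform tuples from $A^\kappa$. By Lemma \ref{lem:mean}, one of them is good with probability at least $1-\delta$. For each guess $\nu=2^i/m\le4\Delta\sqrt d$ with $i\ge0$, perform two steps.

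\emph{Build a net.} Scan $B$, maintaining a subset $B_\nu$ by Lemma \ref{lem:nets}. Insert $b$ unless a $2$-ANN query on the current subset returns a point within $\eps\nu$ of $b$. At the end, every point of $B$ is within $\eps\nu$ of $B_\nu$. Distinct points of $B_\nu$ are more than $\eps\nu/2$ apart.

\emph{List averages.} Put $R=(8\sqrt\kappa+2)\nu$. Consider each sampled tuple $(a_1,\dots,a_\kappa)$ and each $b_1\in B_\nu$. For $2\le i\le\kappa$, compute a list $\Lambda_i$ as follows. Repeatedly make a $2$-ANN query on $B_\nu$ at $b_1-a_1+a_i$, and move the answer from $B_\nu$ to $\Lambda_i$ as long as it is within $2R$ of the query. Then restore $B_\nu$. Add to $T$ all the vectors
\[
\frac1\kappa\sum_{i=1}^\kappa(b_i-a_i),\qquad b_2\in\Lambda_2,\ \dots,\ b_\kappa\in\Lambda_\kappa .
\]

The list $\Lambda_i$ contains every net point within $R$ of its query. It has diameter at most $4R$ and is $\eps\nu/2$-separated, so $|\Lambda_i|\le\eps^{-\cO(\lambda)}$. Hence $|T|=\tO(n\,\eps^{-\cO(\lambda/\eps)})$, and $T$ is built in $d$ times this bound.

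Now take a good tuple and the guess with $\mu\le\nu<2\mu$. For each $i$, choose $b_i\in B_\nu$ within $\eps\nu$ of $b_{a_i}$. Then
\[
\norm{b_i-(b_1-a_1+a_i)}\le\norm{x_{a_i}-x_{a_1}}+2\eps\nu\le R,
\]
so the corresponding average belongs to $T$. It is within $\eps\nu\le2\eps\mu$ of $\frac1\kappa\sum_ix_{a_i}$. The map $t\mapsto\CD(A+t,B)$ is $m$-Lipschitz, so this candidate costs at most $(1+6\eps)\OPT$.

Multiply $A$, $B$, $T$ and $\Delta$ by $\kappa$ to make the candidates integral. Apply Lemma \ref{lem:select} with $c=1+\eps$, answering its queries on the whole set $B$ by Lemma \ref{lem:nets}. The ratio is $1+\cO(\eps)$, and we rescale $\eps$.
\end{proof}

\subsection{Algorithm 4: $(1+\eps)$-Approximation Given a Weak Separation Assumption}

\begin{theorem}[Separation at the scale of the average error]\label{thm:separated}
There is an absolute constant $C$ such that the following holds in $\ell_2$ for each fixed $\eps\in(0,1/2)$. Suppose that distinct points of $B$ are more than $C\eps^{-1/2}\,\OPT/m$ apart. Then a $(1+\eps)$-approximation can be computed with high probability in time $\tO\big(d(m+n^{2-\Omega(\eps)})n^{o(1)}\big)$.
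\end{theorem}
\begin{proof}
It suffices to obtain ratio $1+\cO(\eps)$ when the separation exceeds $24\sqrt\kappa\,\mu$. Handle the case $\OPT=0$, and sample tuples, as in Algorithm 3. For each tuple and each $b_1\in B$, let $b_i$ be a $2$-ANN answer at $b_1-a_1+a_i$, for $2\le i\le\kappa$. Add $\frac1\kappa\sum_i(b_i-a_i)$ to $T$. This gives $|T|=\tO(n)$.

Take a good tuple and $b_1=b_{a_1}$. The $i$-th query is within $8\sqrt\kappa\,\mu$ of $b_{a_i}$. Its answer is therefore within $24\sqrt\kappa\,\mu$ of $b_{a_i}$, and so equals $b_{a_i}$. Thus $T$ contains $\frac1\kappa\sum_ix_{a_i}$, which costs at most $(1+4\eps)\OPT$.

Scale by $\kappa$ and apply Lemma \ref{lem:select} with $c=1+2\eps$. Lemma \ref{lem:lsh} answers both batches of queries within the stated time, since $1/(2(1+\eps)^2-1)=1-\Omega(\eps)$.
\end{proof}

\section{Fine-Grained Complexity}

In the $c$-approximate bichromatic closest pair problem ($c$-BCP), we are given sets $X$ and $Y$. We must return a pair in $X\times Y$ whose distance is within a factor $c$ of the minimum.

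\begin{lemma}[Closest pair is a special case]\label{lem:bcp}
For each constant $c\ge1$, $c$-BCP reduces in linear time to $c$-approximating $\CDuT$ with $m=2$ and $n=|X|+|Y|$, in the same normed space.
\end{lemma}
\begin{proof}
Let $D=2\gamma\Delta\sqrt d$, which bounds the diameter of $X\cup Y$. Let $v$ be the first coordinate vector multiplied by $\lfloor(c+1)D\rfloor+1$. Put $A=\{0,v\}$ and $B=X\cup(Y+v)$. For $x\in X$ and $y\in Y$, the translation $t=x$ costs at most $\norm{x-y}$.

Conversely, take any $t$, and let $b$ and $b'$ be nearest neighbors of $t$ and $t+v$. Then $\CD(A+t,B)\ge\norm{b'-v-b}$. If $b\in X$ and $b'\in Y+v$, this is the distance of the pair $(b,b'-v)\in X\times Y$. In all other cases it is at least $\norm v-D>cD$. So the two optima are equal, and two linear scans turn a $c$-approximate translation into a $c$-approximate pair.
\end{proof}

Fix one norm in each dimension. Call a randomized algorithm \emph{strongly subquadratic} if it runs on $N$ points in time $N^{2-\eta}\poly(d,\log\Delta)$ for some $\eta\in(0,1)$. Let $c_{\mathrm{BCP}}$ and $c_{\mathrm{CDuT}}$ be the infima, possibly infinite, of the constant ratios that such algorithms achieve for the two problems.

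\begin{theorem}[Equivalence with closest pair]\label{thm:equivalence}
We have $c_{\mathrm{BCP}}\le c_{\mathrm{CDuT}}\le\alpha\,c_{\mathrm{BCP}}$, where $\alpha\le2$. In particular, $\CDuT$ has a strongly subquadratic constant-factor approximation if and only if closest pair does.
\end{theorem}
\begin{proof}
The first inequality is Lemma \ref{lem:bcp}. For the second, suppose that $c$-BCP has an algorithm with exponent $2-\eta$. Repeating it and keeping the best pair makes it correct with high probability on all the calls below. We answer the queries of Theorem \ref{thm:reduction} by the blocking argument of \cite{VW}.

Let $M=(m+n)^{1+o(1)}\poly(d,\log\Delta)$ bound both $n$ and the number of queries. Split the queries, and also $B$, into $\cO(\sqrt M)$ groups of size $\cO(\sqrt M)$. Process the radii $r=0,1,1+\eps,(1+\eps)^2,\dots$ in increasing order, until all queries are answered. For each radius and each pair of groups, run $c$-BCP on the unanswered queries of the first group and the points of the second. If the returned pair has distance at most $cr$, answer that query with it and repeat. Otherwise move to the next pair of groups.

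Consider a query at distance $\xi$ from $B$, so that $\xi=0$ or $\xi\ge1$. It is answered no later than at the first radius $r\ge\xi$, and that radius is at most $(1+\eps)\xi$. Its answer is therefore $c(1+\eps)$-approximate.

Each call either answers a query or finishes a pair of groups for the current radius. So there are $\tO(M)$ calls, each on $\cO(\sqrt M)$ points. The total time is $\tO(M^{2-\eta/2})\poly(d,\log\Delta)$, which is strongly subquadratic. The final ratio is $\alpha c(1+\eps)^2$, and $\eps>0$ was arbitrary.
\end{proof}

We next show that neither part of Theorem \ref{thm:doubling} can be pushed further. Assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms. Rubinstein \cite[Theorem 4.1]{Rubinstein} proved that for every $\eta>0$ there is $\eps>0$ such that Euclidean $(1+\eps)$-BCP on $n$ vectors in $\{0,1\}^{\cO(\log n)}$ needs $\Omega(n^{2-\eta})$ time. Every subset of $\R^d$ has doubling dimension $\cO(d)$, so Lemma \ref{lem:bcp} gives the following.

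\begin{corollary}[The bound on the doubling dimension is optimal]
Assuming SETH, for every $\eta>0$ there is $\eps>0$ such that a $(1+\eps)$-approximation of Euclidean $\CDuT$ needs $\Omega(n^{2-\eta})$ time, even when $m=2$ and $\lambda=\cO(\log n)$.
\end{corollary}

\begin{theorem}[The factor $2$ is optimal]\label{thm:hard}
For every $\eps\in(0,1)$, it is NP-hard to approximate $\CDuT$ in $\ell_\infty$ within $2-\eps$. This holds even when the doubling dimension of $B$ is bounded by a constant depending only on $\eps$.
\end{theorem}
\begin{proof}[Proof sketch]
Each point of $A$ selects a vertex from one part of a graph. Adjacent vertices are at distance $2$, and other pairs are at distance $4$. A clique fits in a ball of radius $1$. If there is no large clique, almost all selected vertices can be paired off at distance $4$. The full proof is in Appendix \ref{app:hard}.
\end{proof}

Exact nearest neighbors can be found in polynomial time. Hence no polynomial-time reduction to nearest neighbor search that works in all norms can lose a constant smaller than the $2$ of Theorem \ref{thm:reduction}, unless $\mathrm P=\mathrm{NP}$. For randomized reductions the corresponding assumption is $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

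\section{Discussion}
If a constant ratio is acceptable, Euclidean $\CDuT$ needs no further relaxation in order to scale to high dimensions. The pattern size enters the running time almost linearly and additively. What remains is the cost of nearest neighbor search, and Lemma \ref{lem:bcp} shows that a cost of this kind is already present for a pattern of two points.

Three questions remain open. First, the Euclidean exponent $1+1/(c^2-1)$ exceeds the exponent $1+1/(2c^2-1)$ that Lemma \ref{lem:lsh} gives for closest pair. We do not know whether this gap is necessary, and we have not shown that $\sqrt2$ is the best subquadratic ratio. Second, it would be useful in practice to replace the overhead $2^{\cO(\sqrt{\log n})}$ by a polylogarithm. Third, our sampling uses the fact that the objective is a sum of terms that can be evaluated separately. It does not give the corresponding results for the Hausdorff distance or for Earth Mover's Distance.

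\appendix

\section{Proof of Lemma \ref{lem:anchor}}\label{app:anchor}
\begin{proof}
Put $e_a=\norm{x_a-t^*}$. If $\OPT=0$, every $x_a$ equals $t^*$, so assume $\mu>0$. By Markov's inequality, at least $\eps m/(1+\eps)$ points have $e_a\le(1+\eps)\mu$. For these points, \eqref{eq:median} gives $\CD(A+x_a,B)\le\OPT+me_a\le(2+\eps)\OPT$. This proves the case $\alpha=2$.

Now let the norm be $\ell_p$ with $1<p\le2$. Define
\[
u_a=e_a+\eps\mu,\qquad S=\sum_au_a=(1+\eps)\OPT,\qquad \omega_a=u_a^{1-p},\qquad W=\sum_a\omega_a .
\]
By Schoenberg's theorem \cite{Schoenberg}, there is a map $\Phi$ into a Hilbert space with $\norm{\Phi(x)-\Phi(y)}^2=\norm{x-y}^p$. Put $v_a=\Phi(x_a)-\Phi(t^*)$ and $g(a)=\sum_{a'}\omega_{a'}\norm{x_{a'}-x_a}^p$. Expanding the squares gives
\[
\sum_a\omega_ag(a)=2W\sum_a\omega_a\norm{v_a}^2-2\Big\|\sum_a\omega_av_a\Big\|^2\le2W\sum_a\omega_ae_a^p\le2WS .
\]
By Markov's inequality, the set $P=\{a:g(a)\le2(1+\eps)S\}$ has mass at least $\eps/(1+\eps)$ under the distribution $\omega/W$. For $a\in P$, H\"older's inequality and \eqref{eq:median} give
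\[
\CD(A+x_a,B)\le\sum_{a'}u_{a'}^{1-1/p}\cdot\omega_{a'}^{1/p}\norm{x_{a'}-x_a}\le S^{1-1/p}g(a)^{1/p}\le2^{1/p}(1+\eps)^2\OPT .
\]

It remains to bound $|P|$. We have $\omega_a\le(\eps\mu)^{1-p}$, and Jensen's inequality gives $W\ge m((1+\eps)\mu)^{1-p}$. Thus $\omega_a/W\le((1+\eps)/\eps)^{p-1}/m$. It follows that $|P|\ge m(\eps/(1+\eps))^p\ge\eps^2m/4$.
\end{proof}

\section{Proof of Lemma \ref{lem:mean}}\label{app:mean}
\begin{proof}
Let $z$ minimize the smooth coercive function $\sum_a\sqrt{\norm{x_a-z}^2+\eps^2\mu^2}$. Let $u_a$ be its terms at the minimum, and put $S=\sum_au_a$ and $W=\sum_a1/u_a$. Comparison with $t^*$ gives $S\le(1+\eps)\OPT\le2m\mu$. Cauchy--Schwarz gives $W\ge m^2/S\ge m/(2\mu)$.

Consider the distribution $\pi(a)=1/(u_aW)$. Since $u_a\ge\eps\mu$, we have $\pi(a)\le2/(\eps m)$. The gradient vanishes at $z$, so $\sum_a(x_a-z)/u_a=0$. Therefore
\[
\mathbb E_\pi[x_a]=z,\qquad \mathbb E_\pi\norm{x_a-z}^2\le S/W\le4\mu^2 .
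\]
Draw $a_1,\dots,a_\kappa$ independently from $\pi$, and let $\bar x=\frac1\kappa\sum_ix_{a_i}$. By two applications of Markov's inequality, with probability at least $1/2$ we have both
\[
\sum_i\norm{x_{a_i}-z}^2\le16\kappa\mu^2\qquad\text{and}\qquad\norm{\bar x-z}^2\le\frac{4S}{\kappa W}.
\]
The first bound gives $\norm{x_{a_i}-x_{a_1}}\le8\sqrt\kappa\,\mu$ for all $i$. The second bound, Cauchy--Schwarz and the gradient condition give
\[
\Big(\sum_a\norm{x_a-\bar x}\Big)^2\le S\sum_a\frac{\norm{x_a-\bar x}^2}{u_a}
=S\Big(\sum_a\frac{\norm{x_a-z}^2}{u_a}+W\norm{\bar x-z}^2\Big)\le S^2\Big(1+\frac4\kappa\Big).
\]
By \eqref{eq:median}, $\CD(A+\bar x,B)\le(1+\eps)(1+2\eps)\OPT\le(1+4\eps)\OPT$.

So the good tuples have mass at least $1/2$ under $\pi^\kappa$. Each tuple has mass at most $(2/(\eps m))^\kappa$. Hence there are at least $\frac12(\eps m/2)^\kappa$ good tuples.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}
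\begin{proof}
We use the following consequence of the PCP theorem \cite{ALMSS,FGLSS}. For every $\eta>0$ there is a constant $s$ for which this problem is NP-hard. The input is a graph whose vertex set $V$ is partitioned into nonempty independent sets $V_1,\dots,V_m$ of size at most $s$, with $m\ge2$. The task is to distinguish graphs with a clique of size $m$ from graphs whose cliques all have size less than $\eta m$. We take $\eta=\eps/2$.

For distinct vertices $u$ and $v$, let $\theta(u,v)=2$ if they are adjacent and $\theta(u,v)=4$ otherwise. With $\theta(u,u)=0$, this is a metric. Use one coordinate for each vertex, and an extra coordinate $0$ with unit vector $\mathbf e_0$. Define $\phi(u)_v=\theta(u,v)$ and $\phi(u)_0=0$. Then $\norm{\phi(u)-\phi(v)}_\infty=\theta(u,v)$. Put
\[
a_i=4mi\,\mathbf e_0,\qquad A=\{a_1,\dots,a_m\},\qquad B_i=a_i+\phi(V_i),\qquad B=\bigcup_iB_i .
\]

\emph{Doubling dimension.} A subset of one block $B_i$ is a union of at most $s$ singletons. A subset whose first and last blocks are $i<j$ has diameter $4m(j-i)$. Splitting it at index $(i+j)/2$ gives two sets of diameter at most $\max\{4,2m(j-i)\}=2m(j-i)$. So $\lambda\le\max\{1,\log_2s\}$.

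\emph{Completeness.} Suppose that vertices $u_i\in V_i$ form a clique. In each coordinate, the vectors $\phi(u_i)$ span an interval of length at most $2$. Let $t$ consist of the midpoints of these intervals. Then $\CD(A+t,B)\le m$.

\emph{Soundness.} Suppose that all cliques have size less than $\eta m$. We show that every $t$ costs more than $(2-\eps)m$, and we may assume $\CD(A+t,B)<2m$. Then $|t_0|<2m$, since otherwise $a_1+t$ or $a_m+t$ is at distance at least $2m$ from $B$. Consequently $a_i+t$ is more than $2m$ away from every block other than $B_i$. So there are vertices $u_i\in V_i$ with
\[
\CD(A+t,B)=\sum_i\norm{t-\phi(u_i)}_\infty .
\]
Take a maximal collection of disjoint nonadjacent pairs among the $u_i$. The unpaired vertices form a clique, so there are more than $(1-\eta)m/2$ pairs. By the triangle inequality, each pair contributes at least $4$ to the sum. Hence $\CD(A+t,B)>2(1-\eta)m=(2-\eps)m$.
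\end{proof}

\end{document}
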